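# Linear feedback suffices: Turing universality of one neuron between two linear filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known constructions of Turing universal neural networks place nonlinear neurons inside feedback loops. Siegelmann, Horne and Giles showed that feeding back a single output is enough. They asked how simple the feedback of a universal network can be, and how powerful locally recurrent networks are. We prove that no nonlinear feedback is needed. Every recursively enumerable language is accepted by a system

$$y=\mathcal F_2\big(\sigma(\mathcal F_1(u))\big),$$

where $\mathcal F_1$ and $\mathcal F_2$ are linear time-invariant filters of finite order with rational coefficients, and $\sigma$ is a single memoryless neuron whose output never returns to it. The activation may be the saturated linear function, the ReLU, the logistic function, tanh, or any other member of a broad class. It follows that positivity of the convolution of one linear recurrence sequence with the absolute value of another is undecidable. For networks of arbitrary depth with piecewise linear neurons, we also determine which linear feedback gives universality. One pair of pole angles that are irrational multiples of $\pi$ is sufficient, and without such a pair acceptance is decidable.

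## 1 Introduction

Siegelmann and Sontag proved that a finite recurrent network of saturated linear neurons can simulate any Turing machine [22]. Later work extended this to certain smooth sigmoids [12] and reduced the resources involved. A piecewise affine map of the plane suffices [14], as does a threshold network with three analog neurons [23]. Siegelmann, Horne and Giles [21] showed that NARX networks, which feed back only delayed copies of one output, are universal. Recently, Magen, Joshi and Vardi [15] showed that one neuron reading its own past outputs can simulate any circuit, with a delay line that grows with the circuit. In all these constructions the result of a nonlinear operation comes back to be operated on again.

The paper [21] ends with two questions. The first asks for the simplest feedback that permits universality. The second asks for the power of locally recurrent networks, such as those of Back and Tsoi [2], whose synapses are infinite impulse response (IIR) filters, and those built from gamma memories [5]. When such units are connected in a feedforward manner, *every feedback loop is linear*. Time-invariant deep state-space models [8, 18] are built on the same principle. The case of one static nonlinearity between two filters is the Wiener–Hammerstein model of system identification [4].

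These networks appear weak, since a signal passes through a bounded number of nonlinearities however long the network runs. Locally recurrent networks cannot implement all finite state machines in real time [7, 13], and state-space models can be evaluated by threshold circuits of constant depth [17]. Alsmann and Lange [1] proved that it is undecidable whether a state-space model accepts *some* word. There, however, the input spells out a computation and the model only checks it.

We prove that linear feedback is nevertheless universal, even with one neuron (Theorem 1). The neuron need not saturate. Hard-limiting neurons are universal in two hidden layers (Theorem 2). For piecewise linear neurons we give an exact criterion in terms of the poles of the filters (Theorem 3), under which IIR networks are universal and feedforward gamma networks are not. These results concern computability in exact arithmetic, and we make no claim of efficiency.

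Without the neuron, acceptance becomes the Positivity Problem for linear recurrence sequences [19]. Its decidability is, to our knowledge, open, although a decision procedure for sequences without repeated roots was recently announced [24]. The nearby undecidability results that we know use several independent time indices [6], an infinite set of initial states [10], or first-order quantifiers [11]. Ours concerns one inequality along one trajectory (Corollary 1).

The networks search for a solution of a Diophantine equation, and several ideas in the proof have earlier sources. Replacing such an equation by a real inequality along a dense curve is due to Richardson [20]. Irrational rotations serve as a source of arbitrary finite patterns in [9, 11]. Sharing hardware over time while the input is held constant is used in [21]. The main new step is a test for integrality that needs only one layer of neurons: a real number is compared with the time elapsed since a pulse, which is necessarily an integer.

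## 2 Network Models

Signals are indexed by $t\in\mathbb N=\{0,1,\dots\}$. We write

$$(g*f)(t)=\sum_{s=0}^t g(t-s)f(s).$$

A *linear recurrence sequence* (LRS) is a sequence of rationals satisfying a linear recurrence with constant rational coefficients. Its *poles* are the characteristic roots of its shortest recurrence, with zero allowed. The class of LRS is effectively closed under sums, termwise products, convolution, shifts, interleaving and the alteration of finitely many terms.

An LRS is *mild* if it grows at most polynomially, that is, if its poles lie in the closed unit disc. If $f$ is mild and its shortest recurrence has order $d$, then

$$f(s+n)=\sum_{j<d}f(s+j)\,f_j(n),\tag{1}$$

where the $f_j$ are the fundamental solutions of that recurrence. They are also mild.

A *filter* has a state obeying $x(t+1)=Ax(t)+bf(t)$ and an output $c^{\top}x(t)+df(t)$. Its coefficients and initial state are rational. It therefore maps $f$ to $g*f+r$, where the impulse response $g$ and the free response $r$ are LRS, and every pair of LRS arises in this way. One may also regard $r$ as a filtered constant bias.

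**Definition 1** A *linear feedback (LF) network* with input $u=z_0$, neurons $z_1,\dots,z_H$ and output $y$ is given by

$$z_i=\sigma\Big(r_i+\sum_{j<i}g_{ij}*z_j\Big),\qquad y=r+\sum_{j=0}^H g_j*z_j,\tag{2}$$

where all the $g$'s and $r$'s are LRS and $\sigma$ acts termwise. It has *one hidden layer* if $g_0=0$ and $g_{ij}=0$ for $j\ge1$. If in addition $H=1$, it is a *Wiener–Hammerstein system*. □

**Definition 2** A word $w=w_0\cdots w_{\ell-1}\in\{1,2\}^*$ is presented with *hold time* $K$ by setting $u(t)=w_{\lfloor t/K\rfloor}$ for $t<K\ell$ and $u(t)=0$ afterwards. The network *accepts* $w$ if $y(t)>0$ for some $t$. The hold time is 1 unless stated otherwise. □

Thus the sign of the output is the halting signal. The network, including its initial state, does not depend on $w$. If $\sigma$ is computable, the accepted language is recursively enumerable (r.e.).

**Definition 3** A continuous function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if there are $c\in\mathbb R$, $\alpha\in\mathbb Q$ and a finite set $E\subset\mathbb Q$ such that, on $(-\infty,c)\setminus E$:

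i. $\sigma$ has a continuous and bounded second derivative;

ii. $\sigma'(x)\to\alpha$ as $x\to-\infty$;

iii. $\sigma'-\alpha$ is not identically zero and does not take both signs. □

The logistic function, tanh, arctan, softplus, GELU and SiLU are admissible, with $c=-2$ and $\alpha=0$. We call $\sigma$ *piecewise linear* if it is continuous, is not affine, and consists of finitely many affine pieces with rational coefficients. Such a function is admissible, with $c$ just to the right of its first corner. Examples are the saturated linear function, the ReLU and the absolute value.

## 3 Main result

In this section we show that one neuron, lying on no feedback loop, is enough for universality.

**Theorem 1** Let $\sigma$ be admissible. Every r.e. language $L\subseteq\{1,2\}^*$ is accepted

(a) by an LF network with one hidden layer, and

(b) by a Wiener–Hammerstein system with a constant hold time. □

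We use two classical results.

*The Davis–Putnam–Robinson–Matiyasevich theorem* [16]. There is an absolute constant $k$ such that every r.e. subset of $\mathbb N$ has the form $\{n_1: n\in\mathbb N^k,\ P(n)=0\}$ for some $P\in\mathbb Z[X_1,\dots,X_k]$. We fix this $k$.

*Baker's theorem* [3]. For multiplicatively independent algebraic numbers $\omega_1,\dots,\omega_m$ there is a positive integer $A$ such that $|\omega_1^{h_1}\cdots\omega_m^{h_m}-1|\ge(2\|h\|_\infty)^{-A}$ for all nonzero $h\in\mathbb Z^m$.

The first lemma provides linear signals that search all of $\mathbb R^m$.

**Lemma 1** For every $m$ there are an integer $D\ge2$ and LRS $\xi_1,\dots,\xi_m$, with $|\xi_i(t)|\le t$ and $D^t\xi_i(t)^2\in\mathbb Z$, such that:

(a) for all $a\in\mathbb R^m$ and $n\in\mathbb N^m$, there is a sequence of times $t\to\infty$ along which $\xi_i(t-n_i)\to a_i$ for every $i$;

(b) for every $i$ and every fixed $h\ge1$, we have $\max(|\xi_i(t)|,|\xi_i(t+h)|)\to\infty$ as $t\to\infty$. □

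**Proof:** Choose distinct primes $p_i\equiv1\pmod 4$ and factor them as $p_i=\pi_i\bar\pi_i$ in the Gaussian integers. Put $\omega_i=\pi_i/\bar\pi_i=e^{\mathrm i\theta_i}$. By unique factorization the $\omega_i$ are multiplicatively independent. Take $A$ from Baker's theorem, put $\nu=A+m+1$, and choose an odd integer $M>3(\nu+1)$. Define

$$\xi_i(t)=t\,\sin^M(t\theta_i).$$

Since $p_i^t\sin(t\theta_i)$ is an integer, this is an LRS, and we may take $D=(p_1\cdots p_m)^{2M}$.

The subtraction formula for the sine gives $|\sin t\theta_i|+|\sin(t+h)\theta_i|\ge|\sin h\theta_i|>0$. This proves (b).

For (a), let $d$ be a large integer and put $\Phi(x)=\prod_i\cos^{2d}(x_i/2)$. The frequencies $h$ of this trigonometric polynomial satisfy $\|h\|_\infty\le d$. Its coefficients are nonnegative and sum to 1, and its constant coefficient is at least $(2d+1)^{-m}$. Let $\psi\in\mathbb R^m$ be arbitrary. Summing geometric series and applying Baker's theorem, we see that the average of $\Phi(t\theta-\psi)$ over any $d^\nu$ consecutive integers $t$ is at least

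$$(2d+1)^{-m}-2(2d)^Ad^{-\nu}\ \ge\ \tfrac12(2d+1)^{-m}.$$

On the other hand, $\Phi(x)\le\exp(-d^{1/3}/4)$ if some $x_i$ is at distance at least $d^{-1/3}$ from $2\pi\mathbb Z$. So for large $d$, any $d^\nu$ consecutive integers include a $t$ for which every $t\theta_i$ is within $d^{-1/3}$ of $\psi_i$ modulo $2\pi$.

Apply this to the interval $[T,T+d^\nu)$, where $T=d^{\nu+1}$, and to $\psi_i=n_i\theta_i+(a_i/T)^{1/M}$. As $d\to\infty$ we have $t/T\to1$ and $d^{-1/3}=o(T^{-1/M})$. Hence

$$(t-n_i)\theta_i\equiv T^{-1/M}\big(a_i^{1/M}+o(1)\big)\pmod{2\pi},$$

and $\xi_i(t-n_i)\to a_i$.

Q.E.D.

The second lemma says what the search must find. For an integer base $B\ge3$ and hold time 1, put

$$N(t)=\sum_{s\le t}u(s)B^s,\qquad \operatorname{code}(w)=\sum_{s<\ell}w_sB^s.\tag{3}$$

Distinct words have distinct codes.

**Lemma 2** For every r.e. language $L$ and base $B\ge3$ there are $P,Q\in\mathbb Z[X_1,\dots,X_k]$, with $Q>0$ on $\mathbb R^k$, such that:

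(a) if $w\in L$, then $P(n)=0$ for some $n\in\mathbb N^k$ with $n_1=\operatorname{code}(w)$;

(b) if some $t\in\mathbb N$, $x\in\mathbb R^k$ and $n\in\mathbb N^k$ satisfy

$$x_1\le t,\qquad|N(t)-x_1|\le\tfrac12,\qquad|P(x)|\le\tfrac12,\qquad Q(x)(n_i-x_i)^2\le1\ \text{ for all }i,$$

then $w\in L$. □

**Proof:** Let $P$ represent the r.e. set $\operatorname{code}(L)$, which gives (a). Put $Q(x)=C(1+\sum_i x_i^2)^C$. Here the integer $C\ge16$ is so large that $Q(x)^{1/2}\ge4\sum_j|\partial_jP(x')|$ whenever $\|x'-x\|_\infty\le1$.

Under the hypotheses of (b) we have $|n_i-x_i|\le\frac14$, and the mean value theorem gives $|P(n)-P(x)|\le\frac14$. Since $P(n)$, $n_1$ and $N(t)$ are integers, $P(n)=0$ and $n_1=N(t)$. Also $N(t)\le t+\frac12<B^t$, so $u(t)=0$. The word has therefore ended, and $n_1=\operatorname{code}(w)$.

Q.E.D.

**Proof of Theorem 1:** Apply Lemma 1 with $m=3k$. For $1\le i\le k$ put

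$$x_i=\xi_i,\qquad v_i=\xi_{k+i}^2,\qquad q_i=\xi_{2k+i}^2,$$

and write $x=(x_1,\dots,x_k)$. Set $B=2D$ and then take $P$ and $Q$ from Lemma 2. No constant below depends on the input word.

*Step 1: pulses.* Choose a rational $c_0\in(-\infty,c)\setminus E$ with $\sigma'(c_0)\ne\alpha$. We require its reduced denominator to have a prime factor that divides neither $D$ nor the denominator of any element of $E$. Such a choice exists because $\sigma'\neq\alpha$ on some interval. For each $e\in E$, the number $c_0-q_i(s)-e$ is then a nonzero rational with denominator $O(D^s)$. So for some constant $\eta>0$,

$$|c_0-q_i(s)-e|\ge\eta D^{-s}\qquad(e\in E,\ s\in\mathbb N).\tag{4}$$

For $q\ge0$ with $c_0-q\notin E$, define

$$\varphi(q)=\gamma\,\big(\sigma'(c_0-q)-\alpha\big).$$

By Definition 3, this function is bounded, is continuous on its domain, and tends to 0 at infinity. Choose the rational $\gamma$ so that $0\le\varphi\le1$ and $\varphi(q^*)>1-\frac1{20k}$ at some point $q^*$. The *pulse signals* are $p_i(s)=\varphi(q_i(s))$. By Lemma 1(b), pulses become isolated: for each fixed $h\ge1$,

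$$\min\big(p_i(s),p_i(s+h)\big)\to0\qquad(s\to\infty).\tag{5}$$

*Step 2: a test for integers.* For $t,n\in\mathbb N$, abbreviate $\beta=v_i(t)2^{-n}$ and define

$$G_i(t,n)=1-(1-\beta)^2-\beta^2\,Q(x(t))\,(n-x_i(t))^2,\tag{6}$$

$$F_i(t)=\sum_{n=0}^tp_i(t-n)\,G_i(t,n),\qquad M_i(t)=\sup_{n\in\mathbb N}G_i(t,n).$$

Since $G_i\le1$ and $G_i(t,n)\to0$ as $n\to\infty$, we have $0\le M_i(t)\le1$. We claim that

$$F_i(t)\le M_i(t)+o(1)\qquad(t\to\infty).\tag{7}$$

Let $n_0$ be the least $n$ with $v_i(t)2^{-n}<2$. As $v_i(t)\le t^2$, we have $n_0=O(\log t)$. The bound $G_i\le2\beta-\beta^2$ shows that $G_i(t,n)\le0$ for $n<n_0$, and that $G_i(t,n_0+j)\le4\cdot2^{-j}$ for $j\ge0$.

Fix $J$. The terms with $j>J$ contribute at most $4\cdot2^{-J}$ to $F_i(t)$. The times $t-n_0-j$ with $0\le j\le J$ tend to infinity and differ by at most $J$. By (5), the second largest value of $p_i$ at these times tends to 0, so their terms contribute at most $M_i(t)+o(1)$. Since $J$ is arbitrary, (7) follows.

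Conversely, let $(n_1,\dots,n_k)\in\mathbb N^k$. Lemma 1(a) gives a sequence of times along which, for every $i$,

$$x_i(t)\to n_i,\qquad v_i(t)\to2^{n_i},\qquad q_i(t-n_i)\to q^*.$$

Along this sequence $G_i(t,n_i)\to1$ and $p_i(t-n_i)\to\varphi(q^*)$. By (5), $p_i(t-n)\to0$ for each fixed $n\ne n_i$. Moreover $|G_i(t,n)|=O((n+1)^22^{-n})$ uniformly along the sequence. Dominated convergence gives

$$F_i(t)\to\varphi(q^*)>1-\tfrac1{20k}.\tag{8}$$

*Step 3: computing the test in one layer.* Let $\tau$ be any rational with $0<\tau\le1/B$. We show that one hidden layer can output $\tau^t(F_i(t)+o(1))$ without using the input.

When (6) is expanded, the constant term cancels. What remains is a finite sum of products of a mild LRS in $t$ with one of $2^{-n}$, $4^{-n}$, $n4^{-n}$ and $n^24^{-n}$. By (1) there is therefore a finite decomposition

$$G_i(s+n,n)=\sum_ja_j(s)\,h_j(n),$$

in which $a_j(s)$ and $2^nh_j(n)$ are mild LRS. For each $j$, use two neurons to form

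$$Z_j(s)=\gamma\Big[\sigma\big(c_0-q_i(s)+\tau^sa_j(s)\big)-\sigma\big(c_0-q_i(s)\big)-\alpha\tau^sa_j(s)\Big].$$

We have $\tau^sa_j(s)=o(D^{-s})$. By (4), for large $s$ the segment between the two arguments of $\sigma$ lies in $(-\infty,c)\setminus E$. Taylor's theorem gives

$$Z_j(s)=\tau^sa_j(s)p_i(s)+O\big(\tau^{2s}(s+1)^C\big)$$

for some constant $C$. After enlarging the implied constant, this holds for all $s$.

Now convolve $Z_j$ with $\tau^nh_j(n)$ and sum over $j$. The main terms add up to $\tau^tF_i(t)$. Since $\tau\le\frac12$, the error is

$$\tau^t\cdot O\Big((t+1)^{C'}\sum_{s\le t}\tau^s2^{-(t-s)}\Big)=\tau^t\cdot o(1)$$

for some constant $C'$. The terms $\alpha\tau^sa_j(s)$ contribute an LRS, which we place in the free response of the output.

*Step 4: reading the input.* There are a rational $b$ and an exponent $\kappa\in\{1,2\}$ such that, with

$$\Delta(\delta)=\sigma(b+\delta)+\sigma(b-\delta)-2\sigma(b),$$

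the ratio $\Delta(\delta)/|\delta|^\kappa$ has a nonzero limit as $\delta\to0$. Indeed, if $\sigma''$ is nonzero somewhere in $(-\infty,c)\setminus E$, take a rational such point and $\kappa=2$. Otherwise Definition 3 forces $\sigma$ to have a corner in $E$ between two affine pieces, and we take that corner and $\kappa=1$. Hence there are rationals $\mu,\epsilon$ and a constant $C$ with

$$|\delta|^\kappa\le\mu\,\Delta(\epsilon\delta)\le C|\delta|^\kappa\qquad(|\delta|\le4).\tag{9}$$

The signal

$$\delta(t)=B^{-t}\big(N(t)-x_1(t)\big)=\sum_{s\le t}B^{-(t-s)}u(s)-B^{-t}x_1(t)$$

is the output of a filter applied to $u$, and $|\delta(t)|\le4$. Fix $\tau=B^{-\kappa}$. Three neurons then produce $\mu\Delta(\epsilon\delta(t))=\tau^tV(t)$, where

$$|N(t)-x_1(t)|^\kappa\le V(t)\le C\,|N(t)-x_1(t)|^\kappa.$$

*Step 5: the output.* Since $P(x(t))^2$ is an LRS, Steps 3 and 4 give a network with one hidden layer and output

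$$y(t)=\tau^t\Big[\tfrac1{10}-\sum_{i=1}^k\big(1-F_i(t)\big)-P(x(t))^2-V(t)+o(1)\Big].\tag{10}$$

Only $V$ depends on the input.

Suppose that $w\in L$. Take $n$ from Lemma 2(a) and a sequence of times as in (8). Along it $P(x(t))\to0$ and $V(t)\to0$, so the bracket in (10) has a limit greater than $\frac1{20}$. Thus $y(t)>0$ infinitely often.

For the converse, (7) gives a time $t_0$, independent of $w$, such that $t\ge t_0$ and $y(t)>0$ imply

$$\sum_{i=1}^k\big(1-M_i(t)\big)+P(x(t))^2+V(t)<\tfrac15 .$$

All terms on the left are nonnegative. Hence $|P(x(t))|<\frac12$ and $|N(t)-x_1(t)|<\frac12$. Also, for each $i$ there is an $n_i\in\mathbb N$ with $G_i(t,n_i)>\frac45$. By (6) this forces $\beta>\frac12$, and then $Q(x(t))(n_i-x_i(t))^2<1$. Lemma 2(b) gives $w\in L$.

It remains to suppress the times $t<t_0$. Since $V\ge0$, the outputs at these times are bounded above independently of $w$. We make them negative by lowering the first $t_0$ terms of the free response. This proves (a).

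*Step 6: one neuron.* Number the neurons of this network $0,\dots,K-1$. Let neuron $i$ have net input $f_i*u+r_i$ and output impulse response $g_i$. Write $\hat f(X)=\sum_tf(t)X^t$ for the generating function of a sequence $f$. With hold time $K$, the input has generating function $\hat u(X^K)(1-X^K)/(1-X)$.

Give the first filter the impulse response and the free response with generating functions

$$\frac{1-X}{1-X^K}\sum_iX^i\hat f_i(X^K)\qquad\text{and}\qquad\sum_iX^i\hat r_i(X^K).$$

At time $Kt+i$, the single neuron then takes the value that neuron $i$ had at time $t$.

Give the second filter the impulse response with generating function $\sum_iX^{K-1-i}\hat g_i(X^K)$, and let its free response equal $r(t)$ at time $Kt+K-1$. Its output at that time is $y(t)$.

At the remaining times $Kt+i$, with $i<K-1$, let the free response be $-R^{t+1}$. Uniformly in $w$, the net inputs of Steps 3 and 4 are bounded above and have polynomial growth. By Definition 3, the neuron values have polynomial growth too. A sufficiently large integer $R$ therefore makes the output negative at all these times. This proves (b).

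Q.E.D.

For the absolute value, the initial states and the input word can be eliminated. What remains is a question about the impulse response of a filter, a rectifier and a second filter, all starting at rest.

**Corollary 1** There is a constant $d$ for which the following problem is undecidable: given integer LRS $a$ and $b$ of order at most $d$, determine whether

$$\sum_{s=0}^ta(t-s)\,|b(s)|\ge0\qquad\text{for all }t.$$

The same holds for rational LRS whose poles lie in the open unit disc. □

**Proof:** Fix an undecidable r.e. language $L$ and its network from Theorem 1(a), with $\sigma(x)=|x|$. Here (9) holds for all $\delta$. We may therefore replace $N(t)$ in Step 4 by the constant $\operatorname{code}(w)$, and Step 5 remains valid. From $w$ we thus compute LRS of bounded order such that $y=r+\sum_{i=1}^Hg_i*|b_i|$ is positive somewhere if and only if $w\in L$.

Change each $b_i(0)$ to 1, and compensate by adding a multiple of $g_i$ to $r$. Then set $b_0=(1,0,0,\dots)$ and $g_0=r$, so that $y=\sum_{i=0}^Hg_i*|b_i|$. Compute an integer $C\ge1$ with $|g_i(t)|,|b_i(t)|\le C^{t+1}$ for all $i$ and $t$. Put $K=H+2$ and $R=2KC^2$. Define, for $0\le i\le H$,

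$$b(Kt+i)=b_i(t),\qquad b(Kt+K-1)=0,$$

$$a(Kt+K-1-i)=-g_i(t),\qquad a(Kt)=R^{t+1}.$$

At time $Kt+K-1$ the convolution $a*|b|$ equals $-y(t)$. At time $Kt+i$ with $i\le H$, it is at least $R^{t+1}-K(t+1)C^{t+2}>0$. So $a*|b|$ is nonnegative everywhere if and only if $w\notin L$.

Finally, multiplying both $a(t)$ and $b(t)$ by $\lambda^{t+1}$, with $\lambda>0$, does not change the signs of the convolution. A suitable integer $\lambda$ makes both sequences integral, and a small rational $\lambda$ moves their poles into the open unit disc.

Q.E.D.

## 4 Related Results

We next treat hard-limiters, which are not admissible. We then ask which filters are needed when the depth is unrestricted.

### 4.1 Hard-limiters

Write $[\,\cdot\,]$ for the value, 0 or 1, of a condition. The hard-limiter is $\sigma(x)=[x>0]$. A fully connected network of such neurons is a finite state machine. Step 3 above fails for them, because it uses the slope of $\sigma$ to multiply signals. A second layer can take the place of that multiplication.

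**Theorem 2** Every r.e. language is accepted by an LF network of hard-limiters in which no path meets more than two neurons. □

**Proof:** Use Lemma 2 with $B=3$, and Lemma 1 with $m=5k+1$. Name the resulting sequences $x_i,\zeta_i,\mu_{i0},\mu_{i1},\mu_{i2}$, for $1\le i\le k$, and $\epsilon$. The first layer computes $p_i=[\,1-\zeta_i^2>0\,]$. Filters then produce the moments

$$m_{ij}(t)=\sum_{n=0}^tn^j2^{-n}p_i(t-n),\qquad j=0,1,2,$$

where $0^0=1$. Consider the following conditions at time $t$, for all $i$ and $j$:

$$|m_{ij}-\mu_{ij}|<\epsilon,\qquad|P(x)|<\tfrac12,\qquad3^{-t}|N-x_1|<\tfrac12\,3^{-t},$$

$$Q(x)\big(\mu_{i2}-2x_i\mu_{i1}+x_i^2\mu_{i0}+2\epsilon(1+x_i^2)\big)<\mu_{i0}-\epsilon .$$

Polynomials in LRS are LRS, and $3^{-t}N(t)$ is a filtered copy of the input. So each condition is tested by one or two neurons. Let $y$ be a linear output that is positive exactly when all these test neurons fire.

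If all the conditions hold, the first and the last imply

$$\sum_{n=0}^t2^{-n}p_i(t-n)\big(Q(x)(n-x_i)^2-1\big)<0 .$$

Some $n_i$ therefore satisfies $Q(x)(n_i-x_i)^2<1$, and Lemma 2(b) gives $w\in L$.

If $w\in L$, take $n$ from Lemma 2(a) and fix $\epsilon_0>0$. Choose times along which

$$x_i(t)\to n_i,\qquad\zeta_i(t-n_i)\to0,\qquad\mu_{ij}(t)\to n_i^j2^{-n_i},\qquad\epsilon(t)\to\epsilon_0 .$$

Lemma 1(b) and dominated convergence give $m_{ij}(t)\to n_i^j2^{-n_i}$. In the limit, the last condition reads $2\epsilon_0Q(n)(1+n_i^2)<2^{-n_i}-\epsilon_0$. If $\epsilon_0$ is small enough, all the conditions eventually hold along these times.

Q.E.D.

### 4.2 Restricted poles

In this subsection, filters and LRS may have real algebraic coefficients and values. The *phase* of a nonzero pole $\lambda$ is $\lambda/|\lambda|$. Let $\Theta$ be a set of algebraic numbers of modulus one that contains 1 and is closed under complex conjugation. A *$\Theta$-network* is an LF network in which all nonzero poles of the sequences $g$ and $r$ in (2) have phases in $\Theta$. We call it *stable* if every $g$ has its poles in the open unit disc and every $r$ is a constant plus such a sequence.

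**Theorem 3** Let $\sigma$ be piecewise linear.

(a) If $\Theta$ consists of roots of unity, it is decidable whether a given $\Theta$-network accepts a given word.

(b) Otherwise, every r.e. language is accepted by a stable $\Theta$-network. Rational coefficients suffice if some element of $\Theta$ that is not a root of unity has rational real part. □

**Proof of (a):** Let $\mathcal T$ be the class of LRS whose phases are all roots of unity. It contains the input, and it is effectively closed under sums, convolution and multiplication by ultimately periodic sequences.

Given $f\in\mathcal T$, compute $K\ge1$ such that $\lambda^K>0$ for every nonzero pole $\lambda$. For each residue $j$, and for $t$ beyond the order of $f$, we have

$$f(Kt+j)=\sum_lP_l(t)\,\mu_l^t,$$

with distinct positive algebraic $\mu_l$ and real algebraic polynomials $P_l$. Such a sum either vanishes identically or has the sign of its fastest growing term from a computable point on. So the sign of $f$ is ultimately periodic, with a computable description.

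Apply this to $f-e$ for each corner $e$ of $\sigma$. It follows that $\sigma(f)=af+a'$ with computable ultimately periodic sequences $a$ and $a'$. Hence $\sigma(f)\in\mathcal T$. By induction along (2), we compute $y$ as a member of $\mathcal T$, and then its entire sign sequence.

Q.E.D.

**Proof of (b):** Let $\omega=e^{\mathrm i\theta}\in\Theta$ not be a root of unity, and put $q(t)=t(1-\cos t\theta)$. The plan is to divide time into epochs and to test one tuple of integers in each epoch.

*Step 1: a class of computable signals.* Signals may now depend on the input word, and all bounds are uniform in that word. Write $Sf(t)=\sum_{s\le t}f(s)$ and $f^+=\max(f,0)$. Let $\mathcal C$ be the smallest class that contains $1$, $q$ and $u$ and is closed under rational linear combinations, under $f\mapsto Sf$ and $f\mapsto f^+$, and under multiplication by $\lambda^t$ for rational $\lambda>0$.

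We claim that for each $f\in\mathcal C$ and every sufficiently small rational $\rho>0$, the signal $\rho^tf(t)$ is a bounded output of a stable $\Theta$-network. First, if $x$ is such an output, then so is $x^+$. Indeed, at a corner $b$ with left slope $a$ and change of slope $a'\neq0$,

$$\sigma(b+\epsilon x)=\sigma(b)+a\epsilon x+a'\epsilon x^+$$

for small rational $\epsilon>0$. Minima are then available too, as $\min(x,x')=x-(x-x')^+$.

The claim now follows by induction. The signals $\rho^t$ and $\rho^tq(t)$ are free responses, and

$$\rho^tu=\min(u,\rho^t)+\min\big((u-1)^+,\rho^t\big),\qquad\rho^tf^+=(\rho^tf)^+,\qquad\rho^tSf=\rho^t*(\rho^tf).$$

Linear combinations are immediate, and multiplication by $\lambda^t$ only changes $\rho$. All coefficients lie in $\mathbb Q(\cos\theta)$. It therefore suffices to find a Boolean signal in $\mathcal C$ that equals 1 somewhere exactly when $w\in L$.

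*Step 2: tests and products.* By induction, each $f\in\mathcal C$ takes values in $\mathbb Q(\cos\theta)$, and there is an integer $C$ such that $C^{t+1}f(t)$ is an algebraic integer and all conjugates of $f(t)$ have modulus at most $C^{t+1}$. Taking norms gives an integer $R$ such that

$$f(t)=0\qquad\text{or}\qquad R^{-t-1}\le|f(t)|\le R^{t+1}.\tag{11}$$

Hence, for Boolean $b\in\mathcal C$, the following signals belong to $\mathcal C$:

$$[f>0]=(R^{t+1}f)^+-(R^{t+1}f-1)^+,\qquad bf=\big(f+R^{t+1}(2b-1)\big)^+-R^{t+1}b .$$

Call 1 a *nested sum*. Call $S(b\lambda^tf)$ a nested sum whenever $f$ is one, $b\in\mathcal C$ is Boolean and $\lambda>0$ is rational. Let $\mathcal R\subseteq\mathcal C$ be the linear span of all signals $b\lambda^tf$ of this kind. It is closed under $S$. It is also closed under products, by induction on the total nesting depth, using summation by parts:

$$Sf\cdot Sg=S\big(f\cdot Sg+g\cdot Sf-fg\big).$$

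*Step 3: epochs.* Let $p=[q\le1]\in\mathcal C$, and call $s$ a *pulse* if $p(s)=1$. Time 0 is a pulse. An *epoch* runs from one pulse until just before the next. We need three facts.

(i) *Every $a\in(0,1)$ is a limit point of $q$.* Let $d$ be the denominator of a continued fraction convergent of $\theta/2\pi$. Any $d$ consecutive multiples of $\theta$ come within $4\pi/d$ of any prescribed angle. With $T=\lfloor d^{3/2}\rfloor$, choose $t\in[T,T+d)$ such that $t\theta\equiv\sqrt{2a/T}+O(1/d)$ modulo $2\pi$. Then $q(t)\to a$ as $d\to\infty$.

(ii) *The gap $h$ between a pulse $s$ and the preceding pulse is $\Omega(\log s)$.* We may assume $h<s/2$. Since $q(t)=t|\omega^t-1|^2/2$, we have

$$|\omega^h-1|\le|\omega^s-1|+|\omega^{s-h}-1|\le4/\sqrt s .$$

Thus $0<q(h)\le8h/s$, and (11) gives $s\le8hR^{h+1}$.

(iii) *For large $t$ there is a pulse in $[\sqrt t,t]$.* By Dirichlet's theorem, some $1\le j\le t$ has $j\theta$ within $2\pi/t$ of $2\pi\mathbb Z$. Put $l=\lceil\sqrt t/j\rceil$. Then either $l=1$, or $l\le lj\le2\sqrt t$. In both cases $lj\in[\sqrt t,t]$ and $q(lj)\le2\pi^2l^3j/t^2=O(t^{-1/2})$.

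*Step 4: counting within an epoch.* Let $s$ be the last pulse at or before $t$. For Boolean $b\in\mathcal C$, define the count

$$\langle b\rangle(t)=\sum_{j=s}^tb(j).$$

We cannot reset a linear filter at a pulse, so instead we make the earlier epochs negligible. Put $W=S(\Lambda^tp)$ for an integer $\Lambda\ge2$. This signal is positive and constant on each epoch. If $h$ is the gap preceding $s$, then

$$0\le\frac{S(bW)(t)}{W(t)}-\langle b\rangle(t)\le2t\Lambda^{-h}.\tag{12}$$

By (ii) and (iii), $h=\Omega(\log t)$. For any given $d$, a large $\Lambda$ thus makes the error $O(t^{-d})$.

Now let $\Pi$ be an integer polynomial of degree at most $d$, let $b_1,\dots,b_l\in\mathcal C$ be Boolean, and let $f\in\mathcal R$ be integer valued. The signal

$$W^d\Big(\Pi\Big(\frac{S(b_1W)}W,\dots,\frac{S(b_lW)}W\Big)+f-\frac12\Big)$$

belongs to $\mathcal R$. Counts are at most $t+1$, so the errors in (12) change the value of $\Pi$ by $o(1)$. Hence some Boolean signal in $\mathcal C$ equals

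$$\big[\,\Pi(\langle b_1\rangle,\dots,\langle b_l\rangle)+f>0\,\big]\tag{13}$$

beyond a time that does not depend on the input. Boolean combinations of such tests are available too.

*Step 5: the search.* Define

$$b_0=\big[\,W-S(S(\Lambda^tpq))>0\,\big]\in\mathcal C.$$

The expression in brackets is the sum of $\Lambda^{s'}\big(1-(t-s'+1)q(s')\big)$ over all pulses $s'\le t$. For large $\Lambda$ it equals

$$\Lambda^s\big(1-(t-s+1)q(s)+o(1)\big).$$

Fix an integer $\ell_0\ge1$, and apply (i) with $a=1/(\ell_0+\frac12)$. There are arbitrarily late epochs in which $b_0$ equals 1 during exactly the first $\ell_0$ steps. By (ii), the lengths of these epochs tend to infinity.

Write $c_j=\langle b_j\rangle$. For $j=1,\dots,k$ in turn, use (13) to obtain a Boolean $b_j\in\mathcal C$ such that, at all large times,

$$b_j=[\,m_j\ge1\ \text{ and }\ m_j^2\le c_{j-1}\,],\qquad m_j=\langle1\rangle-c_0-\dots-c_{j-1}.$$

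In the late epochs just found, $b_0,\dots,b_k$ equal 1 on consecutive blocks, of lengths $\ell_0$ and $\ell_j=\lfloor\sqrt{\ell_{j-1}}\rfloor$. Indeed, $m_j$ is zero until block $j-1$ ends, and it then counts $1,2,\dots$ while $c_{j-1}$ stays at $\ell_{j-1}$.

Put $n_j=c_{j-1}-c_j^2$. Every tuple $a\in\mathbb N^k$ occurs as $(n_1,\dots,n_k)$ at arbitrarily late times. To see this, set $\ell_k=1+\max_ja_j$ and $\ell_{j-1}=\ell_j^2+a_j$, and wait until the last block has ended.

Finally, take $B=3$ in (3), and let $P$ represent $\operatorname{code}(L)$. The signal $N=S(3^tu)$ lies in $\mathcal R$, because $u$ is a sum of two Boolean signals. Form the conjunction of the tests

$$t\ge t_0,\qquad N\le t,\qquad n_1=N,\qquad n_1,\dots,n_k\ge0,\qquad P(n_1,\dots,n_k)=0,$$

where $t_0$ is large enough for all our uses of (13).

If $w\in L$, the conjunction holds at some time, since every tuple occurs arbitrarily late. Conversely, suppose it holds at time $t$. Then $N\le t<3^t$ shows that the word has ended, so $n_1=\operatorname{code}(w)$. The $n_j$ are natural numbers with $P(n)=0$, and therefore $w\in L$.

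Q.E.D.

A gamma memory has only real poles, whereas IIR synapses may have complex ones. This separates two of the models about which [21] asked.

**Corollary 2** With piecewise linear neurons and rational coefficients, feedforward networks with IIR synapses accept exactly the r.e. languages. Feedforward networks with gamma memories, or with any filters whose poles are real, have a decidable acceptance problem and are not Turing universal. □

## 5 Conclusion

Universality does not require any nonlinear element to lie on a feedback loop. Two linear filters and one neuron suffice, for a class of activations that includes the usual continuous ones. With piecewise linear neurons and unrestricted depth, the linear loops give universality exactly when they may rotate through an irrational multiple of $\pi$. One consequence for verification is that no algorithm can decide whether a stable Wiener–Hammerstein system, started at rest and given one impulse, keeps its output nonnegative.

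Our networks work by exhaustive search and rely on exact arithmetic. The results are therefore consistent with the known limits on what such models compute while reading their input [17]. They suggest that the advantage of nonlinear feedback, as used in NARX networks, lies in speed.

Two questions remain open. Our filters have repeated poles, and we do not know whether Corollary 1 holds when $a$ and $b$ have only simple poles. We also do not know whether Theorem 3(a) extends to smooth activations such as tanh.
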